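# Nonparametric Multi-Task Trace Regression in Polynomial Time under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sign series model requires every level set of a regression function to be a low-rank halfspace. Its known guarantees concern global minimizers of nonconvex objectives. We give a polynomial-time estimator for this model in multi-task learning. Each task may have its own unknown, possibly discontinuous, monotone link, its own bounded noise, and its own covariate distribution. We assume only that these distributions have bounded density ratios. For fixed rank, overlap and accuracy, two observations from each of polynomially many tasks suffice to learn a representation whose size does not depend on the dimension. With $m$ observations per task and rank $r$, the estimator has mean squared error $O(m^{-2/3}+r\log m/m)$. Up to the logarithm, this rate is optimal even when the shared subspace is known. Under a common design, the exponent of the dimension is an absolute constant, and for binary responses the estimator approaches the risk of a Bayes oracle. We also prove two lower bounds for low-degree polynomials. Without overlap, no polynomial number of tasks suffices, even at rank one. With a common design, the number of tasks must still be superlinear in the dimension.

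## 1 Introduction

Many studies collect a few observations from each of many related units, such as patients, schools or users. Multi-task learning treats such data as a trace regression. Observation $(x,Y)$ from task $t\in[d_1]$ is encoded by the $d_1\times d_2$ matrix $\mathbf X$ whose only nonzero row, the $t$-th, equals $x$, and

$$Y=f(\mathbf X)+\text{noise}=f_t(x)+\text{noise}.$$

The classical model takes $f(\mathbf X)=\langle \mathbf X,\mathbf B\rangle$ with $\mathbf B$ of rank $r$. Lee, Li, Zhang and Wang (2021) proposed a nonparametric alternative, in which $f-\pi$ need only agree in sign with a rank-$r$ trace function at each level $\pi$. They bounded the error of an estimator assembled from global minimizers of weighted classification losses. They left its computation open, and named multi-task learning as a direction for further work.

This article asks whether the statistical benefit of that model is available to an efficient algorithm. The benefit is that the number of observations per task depends on $r$ and not on $d_2$.

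### 1.1 Inadequacy of subspace estimation

The usual efficient method estimates the row space of $\mathbf B$ from moments and then fits each task inside it. Two examples show the difficulty with this plan.

Suppose first that $f_t(x)=\pm\operatorname{sgn}\langle b,x\rangle$, and that $|\langle b,x\rangle|$ is exponentially small in $d_2$ on half of the population. A direction within angle $d_2^{-100}$ of $b$ may be useless on that half. Pooling the tasks cancels the signal, and no single task has enough data to refine $b$.

Suppose next that each task oversamples the points whose label agrees with some halfspace peculiar to that task. The density ratios can stay between $1/3$ and $3$ while the vectors $\mathbb E(Yx\mid t)$ span all of $\mathbb R^{d_2}$. The observable moments then have full rank although the regression model has rank one.

### 1.2 Our proposal and contributions

First, we learn a partition of $\mathbb R^{d_2}$ on whose cells the tasks are nearly constant (Theorem 3.2). The number of cells does not depend on $d_2$, and the algorithm uses two observations per task. It needs no margin, moment, eigenvalue, smoothness or task diversity condition.

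Second, we turn the partition into an estimator with

$$\text{mean squared error}\ \lesssim\ \underbrace{m^{-2/3}}_{\text{unknown link}}+\underbrace{r\log m/m}_{\text{unknown direction}},$$

provided the number of tasks exceeds a polynomial in $d_2$ (Theorem 3.3). Under covariate shift, the degree of this polynomial depends on $r$, $m$ and the overlap. Under a common design it is an absolute constant.

Third, we give evidence that neither the overlap condition nor a superlinear number of tasks can be dispensed with (Theorems 4.1 and 4.2). Both obstructions are computational, and both occur at rank one.

### 1.3 Related work

One line of work studies the sample complexity of shared representations, starting with Baxter (2000). The closest to our setting is Aliakbarpour et al. (2024). They show that $r+2$ observations per task suffice for noiseless halfspaces under arbitrary designs, using a nonconvex minimization.

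A second line gives efficient methods under further structure. Kong et al. (2020) and Tripuraneni et al. (2021) treat linear regression with well-conditioned, light-tailed designs. Even and Massoulié (2025) treat convex losses, and Bairaktari et al. (2023) treat large-margin halfspaces on shared coordinates. Cai et al. (2026) obtain sharp rates for estimating the subspace. We know of no published polynomial-time guarantee for arbitrary links and arbitrary overlapping designs. From Kong et al. we take the use of products of two responses from one task.

A third line concerns a single task. Kalai (2007) and Kakade et al. (2011) learn Lipschitz nested halfspace and single index functions. Blum et al. (1998) and Diakonikolas, Kane and Tzamos (2021) remove margin assumptions for noisy halfspaces, the latter through the transform of Forster (2002). Our Lemma 1 is a variant of these normalizations, with the multivariate $t$ likelihood (Kent and Tyler, 1991) as its potential. Our progress argument is of the kind used in boosting and multicalibration (Hébert-Johnson et al., 2018). The new ingredient is Theorem 3.1 and its use with random hashing.

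### 1.4 Notation and organization

Write $d=d_2\ge2$. The letters $C,c$ denote positive absolute constants unless stated otherwise. Let $|\cdot|$ be the Euclidean norm and $\mathbb E_t$ the average over tasks. Let $\mathbb H$ be the space of functions of the task, with $\langle\phi,\psi\rangle=\mathbb E_t\phi_t\psi_t$. The norms of $\mathbb H$ and $\mathbb H^2$ are written $\|\cdot\|$. Running times refer to rational inputs and include a polynomial factor in their bit length. Sample sizes do not depend on bit length.

Section 2 sets up the model, Section 3 gives the estimator, and Section 4 gives the lower bounds. Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Nonparametric multi-task model

An observation from task $t$ consists of $x\sim\mu_t$ and $Y\in[-1,1]$ with $\mathbb E(Y\mid t,x)=f_t(x)$. Observations are independent given their tasks.

**Definition 1 (Sign representable tasks).** Write $f\in\mathcal F_{\rm sgn}(r)$ if the functions $f_t:\mathbb R^d\to[-1,1]$ have the following property. For each $\pi\in[-1,1]$ there is a subspace $V_\pi$ of dimension at most $r$ such that every set $\{f_t>\pi\}$ equals

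$$\{x:\langle b_{t,\pi},x\rangle+c_{t,\pi}>0\}\quad\text{or}\quad\{x:\langle b_{t,\pi},x\rangle+c_{t,\pi}\ge0\},\qquad b_{t,\pi}\in V_\pi .$$

This class contains that of Lee et al. on the space of all matrices with a single nonzero row. We additionally allow closed halfspaces and task-specific intercepts.

**Proposition 1 (Monotone structure).** If $f\in\mathcal F_{\rm sgn}(r)$, then $f_t(x)=g_t(\langle b_t,x\rangle)$ with $g_t$ nondecreasing. Say that task $t$ *crosses* $\pi$ if $\{f_t>\pi\}$ is neither empty nor $\mathbb R^d$. Then $b_{t,\pi}$ is a positive multiple of $b_t$ if $t$ crosses $\pi$, and is zero otherwise.

**Example 1 (Shared subspace).** Any nondecreasing links $g_t$ and any vectors $b_t$ in one $r$-dimensional subspace give a member of the class. This covers logistic regression, halfspaces with random label noise, and step links.

**Example 2 (High-rank effects).** Tasks with disjoint ranges may use unrelated subspaces. The matrix with rows $b_t$ can therefore have full rank when $r=1$.

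**Assumption 1 (Overlap).** Let $\mu=\mathbb E_t\mu_t$. Each $\mu_t$ has a density $\rho_t$ with respect to $\mu$, and $1/\kappa\le\rho_t\le\kappa$ everywhere.

The distribution $\mu$ and the densities are unknown and otherwise arbitrary. The algorithm is given $r$ and $\kappa$. A common design is the case $\kappa=1$.

## 3 From pairs of observations to regression

Throughout this section, $f\in\mathcal F_{\rm sgn}(r)$ and Assumption 1 holds. Fix $\epsilon\in(0,1/2)$ and put $\Lambda=r\kappa/\epsilon$. A *pair* consists of two independent observations from one uniformly random task.

Define the profile of a point and its observable counterpart by

$$F(x)=(f_t(x))_t\in\mathbb H,\qquad Z(x)=\big(\rho_t(x),\,\rho_t(x)f_t(x)\big)_t\in\mathbb H^2 .$$

Write $\operatorname{Var}_\nu F=\mathbb E_t\operatorname{Var}_\nu f_t\le1$. The error of a finite partition $\mathcal Q$ of $\mathbb R^d$ is

$$\operatorname{Err}(\mathcal Q)=\sum_{S\in\mathcal Q}\mu(S)\operatorname{Var}_{\mu(\cdot\mid S)}F .$$

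### 3.1 Statistical characterization of unresolved cells

Call a set of vectors in $\mathbb H^2$ *small* if their norms are at most 2 and, for every $\delta\in(0,1)$, it contains a $\delta$-net of size at most $\exp\{(\Lambda/\delta)^{C_0}\}$. Here $C_0$ is a large absolute constant. Set

$$a=1/\lceil32/\epsilon\rceil,\qquad\gamma=a^4/(2\kappa r^2).$$

**Theorem 3.1 (Rank-one witness).** There is a small set $\mathcal W$, depending only on $f$ and $\epsilon$, with the following property. Let $\nu$ be any distribution with $\operatorname{Var}_\nu F\ge\epsilon$. Let $w:\mathbb R^d\to[0,1]$ be such that $w(x)x$ is bounded and $\nu(w<1/2)\le a/2$. Then there are $v\in\mathcal W$ and an affine function $\ell$ such that $e=w\ell$ satisfies

$$\mathbb E_\nu e=0,\qquad\mathbb E_\nu|e|=1,\qquad\mathbb E_\nu\big[e\,\langle v,Z\rangle\big]\ge\gamma .$$

Neither $\gamma$ nor the entropy bound for $\mathcal W$ involves $d$. Moreover, $\mathcal W$ does not depend on the densities, which may have arbitrarily large entropy. Since $e$ has mean zero, a predictor $P$ of $Z$ cannot explain this correlation on a cell where $\langle v,P\rangle$ is nearly constant. We will create such cells without knowing $\mathcal W$.

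### 3.2 Learning the representation

The algorithm alternates two operations. The first makes every witness visible at polynomial precision.

**Lemma 1 (Normalization).** Let $\nu$ be a distribution on $\mathbb R^d$ and $\eta,\delta\in(0,1/2)$. From $\operatorname{poly}(d,1/\eta,\log(1/\delta))$ draws, one can compute in polynomial time a weight $w:\mathbb R^d\to[0,1]$ and a vector $u$ of at most $d+1$ features with $|u|\le1$. For every affine $\ell$, the function $w\ell$ is a linear combination of these features. With probability at least $1-\delta$,

$$\nu(w<1/2)\le\eta,\qquad\mathbb E_\nu uu^\top\succeq\lambda I,\qquad\lambda=c\eta/d .$$

For features $\Psi:\mathbb R^d\to[-1,1]^N$, define the population ridge loss

$$\mathcal L(\Psi)=\min_{\alpha_1,\dots,\alpha_N\in\mathbb H^2}\Big\{\mathbb E_\mu\Big\|Z-\sum_i\Psi_i\alpha_i\Big\|^2+\sum_i\|\alpha_i\|^2\Big\}\le2\kappa^2 ,$$

and let $P=\sum_i\Psi_i\alpha_i$ be the minimizing fit. The normal equations give

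$$\mathbb E_\mu\|P\|^2\le\mathbb E_\mu\langle P,Z\rangle\le\mathbb E_\mu\|Z\|^2.\tag{1}$$

Pairs do not reveal the coordinates of $P(x)$, but they do determine the inner products $\langle P(x),P(x')\rangle$. That suffices for the second operation.

**Lemma 2 (Hashing).** Let $\sigma,\beta\in(0,1/2)$ and $R=4\kappa/\sigma$. A polynomial-time procedure $\operatorname{Hash}(\Psi,\sigma,\beta)$ uses $\operatorname{poly}(N,\Lambda/\sigma)$ pairs and returns an efficiently evaluable partition with at most $(1/\beta)^{(\Lambda/\sigma)^C}$ cells. For each fixed small set $\mathcal W$, the following hold with probability at least $1-\sigma$.

(a) One cell $S_0$ has $\mu(S_0)\le\sigma$, and $\|P\|\le R$ outside it.

(b) There is a set $B$ with $\mu(B)\le\beta$ such that any $x,x'\notin S_0\cup B$ in the same cell satisfy $|\langle v,P(x)-P(x')\rangle|\le\sigma$ for all $v\in\mathcal W$.

The number of cells does not depend on $N$, so it does not grow as features accumulate.

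**Algorithm 1.** Take $\eta=a/2$, $\sigma=\gamma/4$ and $\beta=\epsilon\lambda\gamma/(16R)$. Let $K$ be the resulting bound on the number of cells. Put $\Delta=\{\epsilon\gamma\lambda/(4K)\}^2$ and $T=\lceil2\kappa^2/(\epsilon\Delta)\rceil$. Each step uses fresh data.

1. Start with the constant feature $\Psi=1$.
2. For $j=1,\dots,T$:
   - Compute $\mathcal Q_j=\operatorname{Hash}(\Psi,\sigma,\beta)$.
   - Draw covariates from $\mu$, and apply Lemma 1 in every cell that receives enough of them.
   - Extend the resulting features by zero outside their cells, and append them to $\Psi$.
3. Choose $j\in[T]$ uniformly. Let $\Psi'$ consist of $\lceil K/\epsilon\rceil$ copies of the indicator of each cell of $\mathcal Q_j$. Return $\operatorname{Hash}(\Psi',\epsilon,\epsilon)$.

**Theorem 3.2 (Representation learning).**

(a) Algorithm 1, run at accuracy $\epsilon/(C\kappa^4)$, returns a partition with at most $\exp(\Lambda^C)$ cells and $\mathbb E\operatorname{Err}\le\epsilon$. The number of pairs and the running time are at most $d^{\Lambda^C}$.

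(b) If $\kappa=1$, a recursive variant has the same guarantee with at most $\exp(\Lambda^C)d^C$ pairs and time.

One observation per task is not enough. For tasks $\pm\operatorname{sgn}\langle b,x\rangle$ with equally likely signs and a standard Gaussian design, the law of a single observation does not depend on $b$.

### 3.3 Regression risk bound

Suppose now that each task supplies $m\ge2$ observations. Replace each $Y$ by $\operatorname{sgn}(Y-\pi)$ with an independent uniform level $\pi\in[-1,1]$. This preserves its conditional mean.

Learn a partition from randomly chosen tasks, and let $q(x)$ be the cell of $x$. The *key* of a task is

$$\big(q(x_1),Y_1,\dots,q(x_{m-1}),Y_{m-1},q(x_m)\big).$$

On further random tasks, tabulate the average of $Y_m$ for each key, with value zero for unseen keys. Define $\hat f_t(x)$ as the table entry for the key of task $t$ with $x$ in place of $x_m$. This is an empirical Bayes rule in the manner of Robbins (1956). Its risk is

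$$\operatorname{MSE}(\hat f)=\mathbb E\,\mathbb E_t\int(\hat f_t-f_t)^2\,d\mu_t .$$

**Theorem 3.3 (Regression function estimation).** With suitable tuning, $\hat f$ is computable in time polynomial in the input size and satisfies the following.

(a) If $d_1\ge d_2^{(r\kappa m)^C}$, or if $\kappa=1$ and $d_1\ge\exp\{(rm)^C\}d_2^C$, then

$$\operatorname{MSE}(\hat f)\le C\Big(m^{-2/3}+\frac{r\log m}{m}\Big).$$

(b) Suppose $\kappa=1$ and $Y\in\{-1,1\}$. Let $R^*_{m-1}$ be the Bayes risk of an oracle that knows $\mu$ and all the functions $f_t$, and sees $m-1$ observations from a random task without its index. If $d_1\ge\exp\{(rm/\epsilon)^C\}d_2^C$, then $\operatorname{MSE}(\hat f)\le R^*_{m-1}+\epsilon$.

Apart from the logarithm, knowing the subspace would not improve the rate in (a). With the subspace known, the tasks can be drawn independently from least favorable priors. The single-task lower bounds then apply: $m^{-2/3}$ for isotonic regression, and $\min(1,r/m)$ for halfspaces.

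For comparison, Theorem 3.4 of Lee et al. states an $L_1$ rate of $(r\log n/m)^{1/3}$ for global minimizers, when $n=md_1$, $d_1\ge d_2$ and their smoothness index is one. Part (a) gives $m^{-1/3}+(r\log m/m)^{1/2}$ in polynomial time, with no smoothness condition. The price is overlap and a larger number of tasks.

## 4 Two computational barriers

We examine this price in the low-degree framework (Kunisky et al., 2019). For two laws of the full data set with binary labels, let

$$\operatorname{Adv}_D(\mathbb P,\mathbb Q)=\sup_\varphi\ \mathbb E_{\mathbb P}\varphi\big/(\mathbb E_{\mathbb Q}\varphi^2)^{1/2}.$$

Here $\varphi$ is a polynomial of degree at most $D$ in the covariates and may depend arbitrarily on the labels. If $\operatorname{Adv}_D\to1$, no such polynomial separates the two laws, even weakly. This is standard evidence of hardness, but it is not a proof against all algorithms.

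In both theorems, $\mathbb P$ is a mixture of instances in $\mathcal F_{\rm sgn}(1)$ with $m$ observations per task. Under $\mathbb Q$, the labels are independent fair signs, independent of the covariates.

**Theorem 4.1 (Barrier without overlap).** Fix integers $m\ge2$ and $A\ge1$. There are $c=c(m,A)>0$ and a sequence $d_2\to\infty$ along which the following holds. For $d_1\le d_2^A$, there are such laws with $\operatorname{Adv}_D\to1$ at $D=d_2^c$. Under $\mathbb P$, each task is the same noiseless halfspace with probability at least $1/4$, and otherwise has $f_t\equiv0$. The designs depend on the task.

**Theorem 4.2 (Barrier in the number of tasks).** Fix $m\ge2$ and $c\in(0,1)$. For $d_1\le d_2^{3/2-c}$ and $d_2\to\infty$, there are such laws with $\operatorname{Adv}_D\to1$ at $D=d_2^{c/3}$. Under $\mathbb P$, the design is common and every task is a noiseless halfspace.

An estimator with values in $[-1,1]$ and MSE at most $1/8$ would distinguish these laws as $d_1\to\infty$. Apply the theorems with $m+1$ observations, and average $\hat f_t(x)Y$ over one held-out observation per task. The average tends to zero in probability under $\mathbb Q$. Under $\mathbb P$ its mean is at least $1/16$, because $2\hat ff\ge f^2-(\hat f-f)^2$.

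Both families of regression functions have pseudo-dimension $O(d_1+d_2)$. Exhaustive least squares therefore reaches this accuracy once $d_1\ge d_2$ and $m$ is a large constant.

The first construction combines quadrature moment matching (Diakonikolas, Kane and Stewart, 2017) and a polynomial lift (Diakonikolas and Kane, 2022) with an extrapolation identity that hides the differences between designs. The second adapts the planted sparse vector model (Mao and Wein, 2021).

## 5 Discussion

For fixed rank, overlap and $m$, sign representability can be exploited in polynomial time at essentially the oracle sample size per task. The polynomials are large, and we make no claim of practical speed. We do not know whether the exponent of $d$ can be made absolute when $\kappa>1$, whether a one-sided density bound suffices, or whether $3/2$ is the right exponent for a common design. Proposition 1 also uses the sign representation on all of $\mathbb R^d$. Functions that are sign representable only on a subset are outside our results.

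# Appendix

## A Proofs

### A.1 Proof of Proposition 1

The sets $\{f_t>\pi\}$ are nested, and nested proper halfspaces of $\mathbb R^d$ have positively proportional normals. Let $b_t$ be one such normal, or zero if no level is crossed. If $f_t(x)<f_t(x')$, the set at level $\pi=f_t(x)$ contains $x'$ but not $x$. Hence $\langle b_t,x\rangle<\langle b_t,x'\rangle$, which gives the representation. A nonzero $b_{t,\pi}$ always defines a proper halfspace, which gives the last claim. ∎

### A.2 Proof of Theorem 3.1

*The set $\mathcal W$.* For $\phi,\psi\in\mathbb H$ with values in $[-1,1]$, put $v(\phi,\psi)=(-\phi\psi,\phi)$. This vector has norm at most $\sqrt2$, is 2-Lipschitz in each argument, and satisfies

$$\langle v(\phi,\psi),Z(x)\rangle=\mathbb E_t\big[\rho_t(x)\phi_t\{f_t(x)-\psi_t\}\big].\tag{2}$$

Let $\mathcal H=a\mathbb Z\cap[-1,1]$. Let $\Phi$ consist of the functions

$$t\mapsto(Lb_{t,\pi})_i/|Lb_{t,\pi}|,\qquad\pi\in\mathcal H,\quad i\le r,\quad L:V_\pi\to\mathbb R^r\text{ linear},$$

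with $0/0=0$. Define $\mathcal W=\{v(\phi,F(y)):\phi\in\Phi,\ y\in\mathbb R^d\}$.

For fixed $\pi$, a superlevel set of a function in $\Phi$ is determined by the signs of three polynomials of degree at most two in $b_{t,\pi}\in V_\pi$. These sets have VC dimension $O(r^2)$. For any fixed level, the sets $\{t:f_t(y)>\pi\}$, indexed by $y$, have VC dimension at most $2(r+1)$, since the open and closed tasks each contribute at most $r+1$. Lemma 3 applies to both families, so $\mathcal W$ is small.

*One task.* Let $\bar x=\mathbb E_\nu[wx]/\mathbb E_\nu w$ and $s_t(x)=\langle b_t,x-\bar x\rangle$. Then $\mathbb E_\nu ws_t=0$. By Proposition 1,

$$\{f_t(x)-f_t(\bar x)\}\,s_t(x)\ge0\quad\text{for all }t,x.\tag{3}$$

Call $t$ *active* if $\operatorname{Var}_\nu f_t\ge\epsilon/2$. At least a fraction $\epsilon/2\ge16a$ of tasks are active. An active task has $\mathbb E_\nu|f_t-f_t(\bar x)|\ge8a$. Therefore one of the sets $\{f_t\ge f_t(\bar x)+a\}$ and $\{f_t\le f_t(\bar x)-a\}$ has mass at least $a$. By symmetry suppose it is the first, and call it $I$.

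On $I$, the function $s_t$ is positive and exceeds all its values on $I^c$. Also $\mathbb E_\nu[w;I]\ge a/4$. Thus

$$\mathbb E_\nu[w(s_t)_+;I^c]\le\inf_Is_t\le(4/a)\,\mathbb E_\nu[ws_t;I].$$

Since $ws_t$ has mean zero, $\mathbb E_\nu w|s_t|=2\mathbb E_\nu w(s_t)_+\le(10/a)\mathbb E_\nu[ws_t;I]$. Together with (3), this gives

$$\mathbb E_\nu\big[\{f_t-f_t(\bar x)\}ws_t\big]\ge\frac{a^2}{10}\,\mathbb E_\nu w|s_t|>0.\tag{4}$$

*Combining tasks.* Every active task crosses a level in $\mathcal H$, and $|\mathcal H|\le3/a$. Hence, for some $\pi\in\mathcal H$, a fraction at least $5a^2$ of all tasks are active and cross $\pi$.

The space $\{w\langle b,x-\bar x\rangle:b\in V_\pi\}\subset L^1(\nu)$ has dimension at most $r$. By Auerbach's lemma, it has a basis $(e_i)$ of unit vectors whose coordinate functionals have norm one. Let $Lb$ be the coordinate vector of $w\langle b,x-\bar x\rangle$, padded with zeros. Let $\phi^{(i)}\in\Phi$ be the corresponding functions.

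For every task, $\sum_i\phi^{(i)}_te_i$ is a nonnegative multiple of $ws_t$. For an active task crossing $\pi$, its $L^1$ norm is at least $\max_i|\phi_t^{(i)}|\ge r^{-1/2}$. By (2)–(4) and $\rho_t\ge1/\kappa$,

$$\sum_i\mathbb E_\nu\big[e_i\langle v(\phi^{(i)},F(\bar x)),Z\rangle\big]\ge\frac{5a^2}{\kappa}\cdot\frac{a^2}{10\sqrt r}\ge r\gamma .$$

One term is at least $\gamma$, and its $e_i$ has the required form, mean and norm. ∎

### A.3 Proof of Theorem 3.2(a)

*Progress in one round.* Use the set $\mathcal W$ of Theorem 3.1. With polynomially many draws, Lemma 1 succeeds in all cells of mass at least $\epsilon/K$, except with probability $\epsilon$. So, conditionally on the past, both lemmas succeed with probability at least $1-2\epsilon$. We show that if they succeed and $\operatorname{Err}(\mathcal Q_j)>4\epsilon$, then $\mathcal L$ falls by at least $\Delta$.

Discard $S_0$, the cells of mass below $\epsilon/K$, and the cells with $\mu(B\mid S)>\beta/\epsilon$. Their total mass is at most $3\epsilon$. Some remaining cell $S$ therefore has $\operatorname{Var}_\nu F\ge\epsilon$, where $\nu=\mu(\cdot\mid S)$.

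Apply Theorem 3.1 with the weight computed for $S$, and write $e=\langle\theta,u\rangle$. Since

$$\lambda|\theta|^2\le\mathbb E_\nu e^2\le|\theta|\,\mathbb E_\nu|e|=|\theta|,$$

we have $|e|\le|\theta|\le1/\lambda$. Fix $x_0\in S\setminus B$. As $e$ has mean zero,

$$\big|\mathbb E_\nu e\langle v,P\rangle\big|=\big|\mathbb E_\nu e\langle v,P-P(x_0)\rangle\big|\le\sigma+\frac{4R}{\lambda}\cdot\frac\beta\epsilon=\frac\gamma2 .$$

Thus $\mathbb E_\nu e\langle v,Z-P\rangle\ge\gamma/2$. The new features allow us to add $s\,e\,v$ to $P$ on $S$, for any $s>0$. This changes the ridge objective by at most

$$-s\gamma\mu(S)+4s^2/\lambda^2.\tag{5}$$

The best $s$ lowers it by $\{\gamma\lambda\mu(S)/4\}^2\ge\Delta$.

The loss never increases, so at most $2\kappa^2/\Delta\le\epsilon T$ rounds lower it by $\Delta$. The partition $\mathcal Q$ chosen in Step 3 therefore has $\mathbb E\operatorname{Err}(\mathcal Q)\le7\epsilon$.

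*Compression.* For a cell $S\in\mathcal Q$, let $V_S$ be the variance of $F$ on $S$, and let $Z_S=\mathbb E_\mu(Z\mid S)$. By averaging, there is a point $y_S$ with

$$\mathbb E_\mu\big(\|F(x)-F(y_S)\|^2\mid S\big)\le2V_S.\tag{6}$$

With $N_0=\lceil K/\epsilon\rceil$, the ridge fit for $\Psi'$ equals $Z_S\cdot N_0\mu(S)/\{1+N_0\mu(S)\}$ on $S$. The scalar factor is at least $1/2$ when $\mu(S)\ge\epsilon/K$.

Apply Lemma 2 to the set of vectors $v\big((h-h')/2,(h+h')/2\big)$, where $h,h'$ are profiles. This set is small by Lemma 3. For cells $S,S'$, take $h=F(y_S)$, $h'=F(y_{S'})$ and $D=\|h-h'\|/2$. By (2), (6) and Cauchy–Schwarz,

$$\langle v,Z_S\rangle\ge D^2/\kappa-\kappa D\sqrt{2V_S},\qquad\langle v,Z_{S'}\rangle\le-D^2/\kappa+\kappa D\sqrt{2V_{S'}} .$$

Suppose both cells have mass at least $\epsilon/K$. Suppose also that $x\in S$ and $x'\in S'$ share a cell of the output $\mathcal Q'$ and avoid its sets $S_0$ and $B$. If $D^2\ge8\kappa^4(V_S+V_{S'})$, the last display gives $\epsilon\ge\langle v,P(x)-P(x')\rangle\ge D^2/(2\kappa)$. In either case,

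$$D^2\le8\kappa^4(V_S+V_{S'})+2\kappa\epsilon .$$

Now draw $x\sim\mu$, and let $x'$ be a conditionally independent copy in the same cell of $\mathcal Q'$. When the hashing succeeds, the conditions above fail with probability at most $6\epsilon$. Using (6) and the triangle inequality,

$$2\operatorname{Err}(\mathcal Q')=\mathbb E\|F(x)-F(x')\|^2\le C\{\kappa^4\operatorname{Err}(\mathcal Q)+\kappa\epsilon\}.$$

Hence $\mathbb E\operatorname{Err}(\mathcal Q')\le C\kappa^4\epsilon$, and we rescale $\epsilon$.

*Cost.* We have $1/\beta\le d\Lambda^C$, so $K\le d^{\Lambda^C}$. The numbers of rounds, features and pairs are polynomial in $K$, $d$ and $\Lambda$. At a new point, features and cells are evaluated once each, in order of construction. The parameters of the last hashing do not involve $d$, so it has at most $\exp(\Lambda^C)$ cells. ∎

### A.4 Proof of Theorem 3.2(b)

When $\kappa=1$, the covariates are independent of the task. Retaining the pairs with both covariates in a cell $S$ therefore gives pairs from the same tasks with design $\nu=\mu(\cdot\mid S)$.

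*Splitting one cell.* Suppose $\operatorname{Var}_\nu F\ge\epsilon$. Work under $\nu$ with the centered target $\bar Z=Z-\mathbb E_\nu Z$. Lemma 2 is unchanged, except that the matrix $M$ in its proof is formed from centered features. That proof also supplies a computable $\hat p$ such that $|\hat p(x)|$ is within $\gamma/16$ of $\|P(x)\|$ for all $x$.

Start with the constant feature and repeat the following step. Put $G=\{|\hat p|\le\gamma/8\}$, and estimate $\nu(G^c)$ to within $a/16$. Stop if the estimate exceeds $a/8$. Otherwise apply Lemma 1 to $\nu(\cdot\mid G)$ with $\eta=a/4$, extend by zero, and append the features.

In the second case, $\nu(w<1/2)\le a/2$ and $\mathbb E_\nu uu^\top\succeq(\lambda/2)I$. Moreover, $\|P\|\le\gamma/4$ wherever $w\ne0$. The witness of Theorem 3.1 then has $\mathbb E_\nu e\langle v,\bar Z-P\rangle\ge\gamma/2$. As in (5), the loss falls by $c\gamma^2\lambda^2$. So the loop stops within $\operatorname{poly}(d,\Lambda)$ rounds, and we cap it there. On stopping, (1) gives

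$$1\ge\mathbb E_\nu\langle P,\bar Z\rangle\ge\mathbb E_\nu\|P\|^2\ge\zeta:=a\gamma^2/16^3 .$$

Hash with $\sigma=\beta=(\zeta/20)^2$, and apply Lemma 2 to the small set $\{\bar Z(x):x\in\mathbb R^d\}$. Let $x,x'$ be conditionally independent given their common new cell. By Cauchy–Schwarz on the exceptional event,

$$\big|\mathbb E\langle P(x)-P(x'),\bar Z(x)\rangle\big|\le\sigma+8\sqrt\sigma\le\zeta/2 .$$

It follows that

$$\zeta/2\le\mathbb E\langle P(x'),\bar Z(x)\rangle\le\big\{\mathbb E\|\mathbb E(\bar Z\mid\text{cell})\|^2\big\}^{1/2}.$$

The split thus removes variance at least $\zeta^2/4$. It has at most $\exp(\Lambda^C)$ cells, and it succeeds with probability at least $1/2$ using $\operatorname{poly}(d,\Lambda)$ pairs from $S$.

*Recursion.* Start with the trivial partition. Given $\mathcal Q_j$ with $K$ cells, draw $(K/\epsilon)^2\operatorname{poly}(d,\Lambda)$ pairs and split every cell that receives enough. A cell of mass at least $\epsilon/K$ receives enough with probability at least $1/2$. Such cells with variance at least $\epsilon$ have total mass at least $\operatorname{Err}(\mathcal Q_j)-2\epsilon$. No refinement increases the error, so

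$$\mathbb E\operatorname{Err}(\mathcal Q_{j+1})-2\epsilon\le(1-\zeta^2/16)\{\mathbb E\operatorname{Err}(\mathcal Q_j)-2\epsilon\}.$$

After $\Lambda^C$ levels, the expected error is at most $3\epsilon$. The number of cells is still at most $\exp(\Lambda^C)$, with a larger $C$. Rescale $\epsilon$. ∎

### A.5 Proof of Theorem 3.3

*Sampling the tasks.* Suppose the procedure uses $n_0$ tasks, drawn uniformly with replacement, and evaluate it on one more uniform task. Except with probability $(n_0+1)^2/d_1$, these tasks are distinct. Their data then have the same law as fresh observations. At a cost of $4(n_0+1)^2/d_1$ in risk, we may assume all observations are fresh.

*The table.* Condition on the partition $\mathcal Q$, with $K$ cells. The best predictor of $f_t(x_m)$ from the key is $\mathbb E(Y_m\mid\text{key})$. A table entry based on $N$ tasks estimates it with mean squared error at most $2/(N+1)$. If $N\sim\operatorname{Bin}(n',p)$, then $p\,\mathbb E(N+1)^{-1}\le1/n'$. A table built from $n'$ tasks therefore has excess risk at most $2(2K)^m/n'$.

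*A discrete surrogate.* Put $\tilde f_t(x)=f_t(y_{q(x)})$, with $y_S$ as in (6). Then

$$\delta_0:=\mathbb E_t\int|f_t-\tilde f_t|\,d\mu_t\le\{2\kappa\operatorname{Err}(\mathcal Q)\}^{1/2}.$$

Couple the binary labels generated by $f$ and $\tilde f$. Each label differs with probability $\delta_0/2$, and changing the target changes the expected loss by at most $4\delta_0$. So the two risks of any predictor with values in $[-1,1]$ differ by at most $4m\delta_0$. Let $\tilde R$ be the least surrogate risk of a function of the key. Our risk is at most

$$\tilde R+4m\delta_0+2(2K)^m/n'.\tag{7}$$

*Part (b).* When $\kappa=1$, the surrogate likelihood of a task and the target depend on the covariates only through their cells. Thus $\tilde R$ is the Bayes risk of the surrogate, and $\tilde R\le R^*_{m-1}+4m\delta_0$. Use Theorem 3.2(b) at accuracy $c\epsilon^2/m^2$, with $n'=\lceil C(2K)^m/\epsilon\rceil$. The condition on $d_1$ makes the sampling cost at most $\epsilon/2$.

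*Part (a).* Let $Q=(q(x_j))_{j\le m}$ and $\vartheta=(\tilde f_t(x_j))_{j\le m}$. Consider the $2m+1$ levels of spacing $1/m$. A task crossing none of them is within $1/m$ of a constant. Every other task has $b_t$ in one of $2m+1$ subspaces.

Given $Q$, pairwise comparisons of the $m$ representative points cut each subspace into at most $m^{2r}$ chambers. So $\vartheta$ is within $1/m$, coordinatewise, of a vector that is monotone along one of at most $(2m+1)m^{2r}$ permutations. Bounded monotone functions have $L_2$ entropy at most $C/\delta$ at scale $\delta$ under every probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5). Taking $\delta=m^{-1/3}$, the possible vectors $\vartheta$ have a net in $[-1,1]^m$ of squared Euclidean radius $Cm^{1/3}$ and log-size $C(m^{1/3}+r\log m)$.

Flip each surrogate label independently with probability $1/4$, obtaining $Y'_j$ with mean $\vartheta_j/2$. The Kullback–Leibler divergence between two such label laws is at most $C|\vartheta-\vartheta'|^2$. Comparison with the uniform mixture over the net, as in Yang and Barron (1999), bounds the mutual information:

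$$I(\vartheta;Y'\mid Q)\le C(m^{1/3}+r\log m).$$

The chain rule and Pinsker's inequality give

$$I(\vartheta;Y'\mid Q)\ge\frac18\sum_{j=1}^m\mathbb E\{\vartheta_j-\mathbb E(\vartheta_j\mid Q,Y'_{<j})\}^2\ge\frac{m\tilde R}{8}.$$

The last step holds because $Y'_{<j}$ is a randomized function of the labels other than the $j$-th, and the observations are exchangeable.

Insert this bound in (7). Use Theorem 3.2 at accuracy $1/(\kappa m^4)$, with $n'=m(2K)^m$. Under either condition on $d_1$, all remaining terms are $O(1/m)$. ∎

### A.6 Proof of Theorem 4.1

Constants in this proof may depend on $m$ and $A$.

*One point.* Let $n=2Ak+1$, with $k$ chosen below. Let $\zeta$ follow the $n$-point Gauss–Hermite quadrature law, which matches the standard normal moments up to order $2n-1$. Since $n$ is odd, zero is a node. With $h_j$ the orthonormal Hermite polynomials, its weight is

$$\Big\{\sum_{j<n}h_j(0)^2\Big\}^{-1}\ge\frac1{2\sqrt n},$$

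because $h_{2i}(0)^2=\binom{2i}{i}4^{-i}\le(i+1)^{-1/2}$ and the odd terms vanish.

Let $d_2=p^k$ with $p\to\infty$, let $\tau=p^{-Ak}$, and let $\omega$ be uniform on the unit sphere of $\mathbb R^p$. For $i\le k$, independently put

$$z_i=\sqrt{1-\tau^2}\,\zeta_i+\tau\xi_i,\qquad g_i=z_i\omega+(I-\omega\omega^\top)G_i,$$

with $\xi_i$ and $G_i$ standard Gaussian. Set $x=g_1\otimes\dots\otimes g_k$ and $b=\omega^{\otimes k}$, so that $\langle b,x\rangle=\prod_iz_i$.

Call the law of this point $\nu_1$. Let $\nu_0$ be its law given that some $\zeta_i=0$. The complementary event has probability $\theta\le e^{-k/(2\sqrt n)}$. Choose $k$ so large that $(1-\theta)^{4^m}\ge1/2$.

*One task.* Let $\mathcal E_M(\nu)$ be the law of $m$ draws with replacement from a list of $M$ independent points of law $\nu$. A given pattern of repeats with $l$ distinct points has probability

$$M^{-(m-l)}\prod_{j=1}^{l-1}(1-j/M).$$

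This is a polynomial in $1/M$ of degree at most $m-1$. Its constant term is one if $l=m$, and zero otherwise. Define numbers $c_i$ by

$$\sum_{i=0}^{m-1}c_is^i=\prod_{j=1}^{m-1}\frac{s-4^{-j}}{1-4^{-j}} .$$

Then $\sum_ic_i4^{-ij}=\mathbf 1(j=0)$ for $0\le j<m$, and

$$\sum_i|c_i|\le\prod_{j\ge1}\frac{1+4^{-j}}{1-4^{-j}}<2.$$

Consequently $\nu_0^{\otimes m}=\sum_ic_i\mathcal E_{4^i}(\nu_0)$.

Let $\mathcal E'_M$ be $\mathcal E_M(\nu_1)$ conditioned on the list containing a point with no $\zeta_i$ equal to zero. With $W_i=(1-\theta)^{-4^i}\le2$, we obtain

$$\sum_{c_i>0}c_iW_i\,\mathcal E_{4^i}(\nu_1)=\nu_0^{\otimes m}+\sum_{c_i<0}|c_i|\,\mathcal E_{4^i}(\nu_0)+\sum_{c_i>0}c_i(W_i-1)\,\mathcal E'_{4^i}.\tag{8}$$

The total mass is at most 4. Under $\mathbb P$, each task independently selects a term on the right with probability proportional to its mass. For the first term, set $\mu_t=\nu_0$ and $f_t=\operatorname{sgn}\langle b,x\rangle$. For any other term, draw the list, let $\mu_t$ be uniform on it, and set $f_t\equiv0$. This defines an instance of $\mathcal F_{\rm sgn}(1)$ with independent observations in each task.

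Under $\mathbb Q$, use the same law for the repeat patterns, make all the $g_i$ of distinct points independent standard Gaussians, and draw fair labels.

*Moments.* The patterns have the same law under $\mathbb P$ and $\mathbb Q$, independently of $\omega$. By Jensen's inequality, it suffices to bound the advantage conditionally on them. By the left side of (8), the distinct points of a task are then independent with law $\nu_1$, given $\omega$. We bound the coefficients $\mathbb E\,y_Sh_\alpha(z)$ of Lemma 4, using (9) below.

For $S=\emptyset$, the coefficient is a product of terms $\mathbb Eh_j(z_i)=(1-\tau^2)^{j/2}\mathbb Eh_j(\zeta)$. It vanishes for $0<|\alpha|<2n$, and its absolute value is always at most $C^{|\alpha|}$.

For $S\neq\emptyset$, only the halfspace tasks contribute. Given the $\zeta$'s, their moment factorizes over coordinates. A point indexed by $S$ has a coordinate with $\zeta_i=0$, whose factor satisfies

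$$|\mathbb E\operatorname{sgn}(\xi)h_j(\tau\xi)|\le\mathbb E|h_j(\tau\xi)-h_j(0)|\le\tau C^j .$$

Here we used $h_j'=\sqrt j\,h_{j-1}$. The coefficient therefore has absolute value at most $\tau C^{|\alpha|}$.

A polynomial of degree $d_2^{1/(3k)}$ in the covariates has degree at most $\sqrt p$ in the $g_i$, for large $p$. Lemma 4 gives

$$\operatorname{Adv}_D^2\le\{1+C(p^{-n/2}+\tau^2)\}^{d_1}\to1,$$

because $d_1\le p^{Ak}$ and $n/2=Ak+1/2$. ∎

### A.7 Proof of Theorem 4.2

Put $\theta=d^{-1/4}$. Let $z$ be $N(0,d^{-2})$ with probability $1-\theta$ and $N(0,s^2)$ otherwise, where $s^2\le1/\theta$ is chosen so that $\mathbb Ez^2=1$. Let $x=z\omega+(I-\omega\omega^\top)G$ with $\omega$ uniform on the sphere. Take $f_t(x)=\pm\operatorname{sgn}\langle\omega,x\rangle$ with independent fair signs. Under $\mathbb Q$, the covariates are standard Gaussian.

Write $a_j=\mathbb Eh_j(|z|)$. Then $a_1^2\le4\theta$ and $a_2=0$. By (9), $a_j^2\le C^j\theta^{2-j}$ for $j\ge3$. By symmetry, $\mathbb E\,y_Sh_\alpha(z)$ vanishes unless $S=\{i:\alpha_i\text{ odd}\}$ and $|S|$ is even. In that case it equals $\prod_ia_{\alpha_i}$.

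Each factor in Lemma 4 is therefore the even part of $(\sum_ja_j^2\xi^j)^m$, evaluated at $\xi=\sqrt{D/d}=o(\theta)$. The odd terms of the inner sum total $O(\theta\xi)$. Its nonconstant even terms total $O(\xi^4/\theta^2)$. So the factor is

$$1+O_m(\theta^2\xi^2+\xi^4/\theta^2)=1+O_m(D^2d^{-3/2}).$$

Finally, $d_1D^2d^{-3/2}\le d^{-c/3}\to0$. ∎

## B Auxiliary lemmas

**Proof of Lemma 1.** Write $\tilde x=(x,1)$ and $\alpha=1/\lceil16(d+1)/\eta\rceil$. Draw $N$ points, with $s=\alpha N$ an integer. Maintain a set $I$ of retained points, initially all of them, and their span $U$, of dimension $D$. Identify $U$ with $\mathbb R^D$ by an injective coordinate projection. Maintain also an invertible matrix $A$, initially the identity, and the potential

$$\Upsilon(A)=\frac1N\sum_{i\in I}\log(1+|A\tilde x_i|^2)-2\alpha\log|\det A| .$$

Sort $I$ by decreasing $|A\tilde x_i|$ and perform the first applicable step. Repeat until none applies.

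1. If, for some $1\le j\le D$, deleting the first $js$ points lowers the dimension by at least $j$, delete them and restart in the new span.
2. If more than $\eta N/4$ retained points have $|A\tilde x_i|^2>3$, replace $A$ by $A/2$.
3. If $N^{-1}\sum_{i\in I}A\tilde x_i\tilde x_i^\top A^\top/(1+|A\tilde x_i|^2)$ has an eigenvalue below $\alpha/20$, find a rational vector $y$ with Rayleigh quotient at most $\alpha/10$. Replace $A$ by $(\mathrm{Id}+yy^\top/|y|^2)A$.

There are at most $d+1$ restarts, and they delete at most $(d+1)s\le\eta N/16$ points. Step 2 lowers $\Upsilon$ by at least $(\eta/4-2\alpha D)\log2\ge\alpha$. Step 3 raises the first term by at most $3\alpha/10$ and doubles the determinant, so it also lowers $\Upsilon$ by at least $\alpha$.

When Step 1 does not apply, the points after position $js$ span at least $D-j+1$ dimensions. We can then greedily choose a basis $y_D,\dots,y_1$ of sample points, with $y_j$ after position $js$. By the sorting and Hadamard's inequality,

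$$\Upsilon(A)\ge2\alpha\sum_j\log|Ay_j|-2\alpha\log|\det A|\ge2\alpha\log|\det(y_1,\dots,y_D)| .$$

There are finitely many such bases, so the procedure terminates. For rational data, this lower bound and the initial potential are polynomially bounded in the input length. The vector in Step 3 needs only $O(\log(d/\eta))$ bits per coordinate. The procedure therefore runs in polynomial time.

At termination, put $w_0(x)=\mathbf 1(\tilde x\in U)(1+|A\tilde x|^2)^{-1/2}$. On the sample, $w_0\ge1/2$ outside a fraction $5\eta/16$. The empirical second moment matrix of $w_0A\tilde x$ is at least $\alpha/20$ times the identity.

The set $\{w_0\ge1/2\}$ and the positive superlevel sets of $w_0^2\langle y,A\tilde x\rangle^2$ are each defined by two quadratic inequalities. Such sets have VC dimension $O(d^2)$. With $N\ge C\{d^2+\log(1/\delta)\}/\alpha^2$, all their empirical probabilities are accurate to $\alpha/40$, with probability at least $1-\delta$. Integrating over levels transfers both bounds to $\nu$, with $\eta$ and $\alpha/40$ in place of $5\eta/16$ and $\alpha/20$.

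Finally, round $w_0$ down to a power of two to obtain a rational weight $w$. Set $u=wA\tilde x$, with $w$ and $u$ zero off $U$. This loses at most a factor 4 in the second moment. Since $A$ is invertible on $U$, every $w\ell$ is linear in $u$. ∎

**Proof of Lemma 2.** Put

$$\Sigma=\mathbb E_\mu\Psi\Psi^\top,\qquad M=\mathbb E\big[(1+YY')\Psi(x)\Psi(x')^\top\big],$$

where the second expectation is over a pair. The two observations are independent given the task, so $M$ is the Gram matrix of the vectors $\mathbb E_\mu\Psi_iZ$. Since $P=\Psi^\top(\Sigma+I)^{-1}\mathbb E_\mu[\Psi Z]$, the map

$$p(x)=M^{1/2}(\Sigma+I)^{-1}\Psi(x)$$

has the same inner products as $P$.

Set $\delta=\sigma/(20R)$. Estimate $\Sigma$ and $M$ by sample means, projected onto the positive semidefinite cone. Use Hoeffding's inequality and the operator norm bound $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$. With polynomially many pairs, we obtain a rational linear function $\hat p$ of $\Psi$ with $\sup_x|\hat p-p|\le\delta/\sqrt N$, except with probability $\sigma/2$.

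Let $S_0=\{|\hat p|>R-1\}$. Part (a) follows from (1) and Markov's inequality.

Let $\mathcal N\subset\mathcal W$ be a $\delta$-net. For each $v\in\mathcal N$, there is $v'\in\mathbb R^N$ with $|v'|\le2$ and $\langle v',p(x)\rangle=\langle v,P(x)\rangle$ for all $x$. Let $\Gamma$ be a $J\times N$ matrix of independent fair signs divided by $\sqrt J$. For fixed $y,y'$,

$$|\langle\Gamma y,\Gamma y'\rangle-\langle y,y'\rangle|\le\delta|y||y'|,$$

except with probability $4e^{-cJ\delta^2}$ (Achlioptas, 2003, and polarization).

Let $B$ be the set of $x$ for which this inequality fails at $(p(x),p(x))$ or at some $(p(x),v')$. Take $J$ to be a perfect square of order $\delta^{-2}\{(\Lambda/\delta)^{C_0}+\log(1/(\sigma\beta))\}$, with a large constant. By Markov's inequality and a union bound, $\mu(B)\le\beta$ and all $|\Gamma v'|\le3$, except with probability $\sigma/2$.

Outside $S_0$, classify $x$ by the grid cube of diameter $\delta$ that contains $\Gamma\hat p(x)$. Use one additional cell for $|\Gamma\hat p(x)|>2R$; it lies inside $B$. A volume comparison bounds the number of cells by $(CR/\delta)^J$, which is the stated bound.

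If $x,x'\notin S_0\cup B$ share a cell, then $|\Gamma(p(x)-p(x'))|\le3\delta$, because $\|\Gamma\|\le\sqrt N$. Hence $|\langle v,P(x)-P(x')\rangle|\le9\delta+4R\delta$ for $v\in\mathcal N$. Passing to $\mathcal W$ adds at most $2R\delta$, and the total is below $\sigma$. ∎

**Lemma 3 (Entropy from level sets).** Let $\mathcal G\subset\mathbb H$ consist of functions with values in $[-1,1]$. Suppose that for each level $s$, the sets $\{g>s\}$, $g\in\mathcal G$, have VC dimension at most $D$, where $D\ge1$. Then $\mathcal G$ contains a $\delta$-net of log-size at most $CD\delta^{-2}\log(2/\delta)$.

*Proof.* Let $H=\lceil8/\delta^2\rceil$, and consider the $2H+1$ levels of spacing $1/H$. At each level, divide $\mathcal G$ into at most $(CH)^{CD}$ classes within which the level sets differ on at most a fraction $1/H$ of tasks (van der Vaart and Wellner, 1996, Theorem 2.6.4). Two functions in the same class at every level satisfy

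$$\mathbb E_t|g-g'|\le1/H+(2H+1)/H^2\le4/H.$$

Hence $\|g-g'\|^2\le8/H\le\delta^2$. ∎

**Lemma 4 (Planted direction).** Let $\omega$ be uniform on the unit sphere of $\mathbb R^p$. Suppose that, given $\omega$, the data under $\mathbb P$ form independent blocks. A block consists of signs $y_1,\dots,y_m$ and finitely many vectors $g_i=z_i\omega+(I-\omega\omega^\top)G_i$. Here $(y,z)$ has finite moments and a law not depending on $\omega$, and the $G_i$ are independent standard Gaussians. Under $\mathbb Q$, all signs are fair, all vectors are standard Gaussian, and all are independent. Then, for polynomials of degree at most $D$ in the vectors,

$$\operatorname{Adv}_D^2\le\prod_{\rm blocks}\ \sum_{S,\alpha}(D/p)^{|\alpha|/2}\{\mathbb E\,y_Sh_\alpha(z)\}^2,$$

where $y_S=\prod_{i\in S}y_i$ and $h_\alpha(z)=\prod_ih_{\alpha_i}(z_i)$. Moreover, for $j\ge1$,

$$|h_j(z)|\le e^{j/2}(1+|z|/\sqrt j)^j.\tag{9}$$

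*Proof.* Let $S,\alpha$ range over the whole data set, and put $a_{S,\alpha}=\mathbb E\,y_Sh_\alpha(z)$. Given $\omega$, the components orthogonal to $\omega$ have the same law under $\mathbb P$ and $\mathbb Q$. Integrating them out gives $\mathbb E_{\mathbb P}(\varphi\mid\omega)=\mathbb E_{\mathbb Q}[\varphi L_\omega]$, where

$$L_\omega=\sum_{S,\,|\alpha|\le D}a_{S,\alpha}\,y_S\prod_ih_{\alpha_i}(\langle\omega,g_i\rangle).$$

For an independent copy $\omega'$, Hermite orthogonality gives

$$\operatorname{Adv}_D^2\le\mathbb E_{\mathbb Q}(\mathbb E_\omega L_\omega)^2=\sum_{S,\,|\alpha|\le D}a_{S,\alpha}^2\,\mathbb E\langle\omega,\omega'\rangle^{|\alpha|}.$$

Use $0\le\mathbb E\langle\omega,\omega'\rangle^j\le(j/p)^{j/2}\le(D/p)^{j/2}$, drop the degree constraint, and factor over blocks.

For (9), write $\sqrt{j!}\,h_j(z)=\mathbb E(z+\mathrm iG)^j$ with $G$ standard normal. Apply Minkowski's inequality, $(\mathbb E|G|^j)^{1/j}\le\sqrt j$, and $j!\ge(j/e)^j$. ∎
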